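\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\vi}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\jy}{\langle y\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Minimal time for charge--conserving control of the 1D Schr\"odinger--Poisson equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $iu_t=-u_{xx}+\alpha(x)u\pm(|x|*|u|^2)u$ on the line, with $\alpha$ Lipschitz and an additive control acting on the exterior of $[-R,R]$, under the constraint that the charge $M=\|u(t)\|_{L^2}^2$ never changes. We show that any two finite energy states of charge $M$ can be joined exactly, and that the minimal time $T^*(M)$ which serves for all pairs is finite and positive. We then let $M\to\infty$. For the repulsive interaction, $T^*$ is of order $M^{-1/2}$. For the attractive interaction with $\alpha=0$, one has $\log T^*\sim\frac13R^{3/2}M^{1/2}$. For the attractive interaction in a constant electric field, $\alpha(x)=qx$ with $q\neq0$, $T^*$ converges to $4\sqrt{2R/|q|}$.

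\bigskip

Keywords: Schr\"odinger--Poisson; state constraint; minimal control time; tunnelling; constant electric field.

\medskip

AMS Subject Classification: 93B05, 81Q93, 35Q55.
\end{abstract}

\section{Introduction}

Our subject is the controlled Schr\"odinger--Poisson equation
\begin{align}
&iu_t=-u_{xx}+\alpha(x)u+\kappa\,(|x|*|u|^2)\,u+\psi(x)h(t,x),\qquad x\in\R,\label{eq}\\
&u(0)=u_0,\qquad u(T)=u_T,\label{data}
\end{align}
in the energy space $\mcH=\{\phi\in H^1(\R):\int|x||\phi|^2<\infty\}$. The interaction is repulsive for $\kappa=-1$, as in semiconductor models, and attractive for $\kappa=1$, as in the Schr\"odinger--Newton equation. The potential $\alpha$ is real and Lipschitz, which allows for a doping profile and for a constant electric field. The real cutoff $\psi\in C^1(\R)$ satisfies, for some $R>0$,
\[
\psi=0\ \text{ for }|x|\le R,\qquad \psi\ne0\ \text{ for }|x|>R,\qquad \psi=1\ \text{ for }|x|\ge R+1 .
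\]

De Leo, S\'anchez Fern\'andez de la Vega and Rial \cite{DSR} proved that exterior controls of this kind connect small states in any time. In their model the Hartree term has been split as $a\mu(x)u+m(u)u$, where $\mu$ is a smoothed version of $|x|$, the potential $m(u)$ is bounded, and the constant $a$ is fixed by the initial charge. This splitting reproduces the Poisson potential only while
\begin{equation}\label{charge}
\|u(t)\|_{L^2}^2=M\qquad\text{for all }t\in[0,T],
\end{equation}
and an additive control does not in general respect \eqref{charge}. We ask whether the system can be controlled without creating or destroying charge, and how long this takes.

A \emph{charge--conserving trajectory} is a solution $u\in C([0,T];\mcH)$ of \eqref{eq}, for some $h\in L^2(0,T;\mcH)$, that satisfies \eqref{charge}. We denote by $T^*(M)$ the infimum of the times $T$ for which every pair $u_0,u_T\in\mcH$ of charge $M$ is joined by such a trajectory. There is no bound on the size of $h$ or on the energy of the states. Since the free evolution conserves charge, every time larger than $T^*(M)$ has the same property.

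Much is known when the charge is left free. Large data for the Schr\"odinger--Poisson equation are considered in \cite{DSR2}, and the sets from which $-\partial_x^2+|x|$ is observable are characterized in \cite{CLL}. For the cubic equation on the circle, Laurent \cite{L} proved global controllability in large time. Niu and Xiang \cite{NX} have recently obtained it in arbitrarily small time, by injecting wave packets of very large mass, which is what \eqref{charge} forbids. Positive minimal times are known for bilinear Schr\"odinger equations \cite{BCT} and for the heat equation under a sign constraint \cite{LTZ}. We know of no earlier work on additive controls subject to \eqref{charge}.

We first prove that, for every Lipschitz $\alpha$, both signs of $\kappa$ and every $M>0$,
\begin{equation}\label{res0}
0<T^*(M)<\infty .
\end{equation}
We then find three different behaviors as $M\to\infty$:
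\begin{align}
&cM^{-1/2}\le T^*(M)\le CM^{-1/2}&&\text{if }\kappa=-1,\label{res1}\\
&M^{-1/2}\log T^*(M)\longrightarrow\tfrac13R^{3/2}&&\text{if }\kappa=1,\ \alpha=0,\label{res2}\\
&T^*(M)\longrightarrow4\sqrt{2R/|q|}&&\text{if }\kappa=1,\ \alpha=qx,\ q\neq0.\label{res3}
\end{align}
The upper bounds form Theorem \ref{upper}, and the lower bounds form Theorems \ref{short} and \ref{lower}. We do not determine a sharp constant in \eqref{res1}, nor the asymptotics in the attractive case for other potentials $\alpha$.

The constants can be understood as follows. An attractive ground state centered at the origin has amplitude about $\ve=\exp(-\frac23R^{3/2}M^{1/2})$ in the control region. Absorbing this tail would take a time $\ve^{-2}$. Reinjecting the collected charge with the right phase makes it grow like $\ve^2t^2$, which would give a time $\ve^{-1}$. But the collected charge also creates a uniform field in $[-R,R]$, and this displaces the ground state by about $\ve^2t^4$. A time $\ve^{-1/2}$ is therefore enough, and \eqref{res2} says that no strategy does essentially better. In a constant external field the ground state falls out of $[-R,R]$ by itself. The limit \eqref{res3} is twice the longest time that a classical particle can spend in that interval.

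Using an auxiliary charge to set the state in motion is an instance of Coron's return method \cite{Co}, which Glass \cite{G} applied to the Vlasov--Poisson system. For the lower bounds we use modulation theory as in Weinstein \cite{W}. The energy cannot serve as a Lyapunov function, because the control changes it at will. We replace it by the number of Bogoliubov excitations \cite{B}, which we show can be computed, up to exponentially small terms, from the total charge and the state in the uncontrolled interval.

Section 2 collects estimates for the evolution and properties of the ground state. Section 3 contains the construction of controls, first for a linear system and then for \eqref{eq}. Section 4 contains the negative results.

\section{Preliminaries}

Replacing $u$ by $M^{1/2}u$, we assume from now on that $\|u(t)\|=1$ and that the Hartree term has coefficient $g=\kappa M$. We use the following notation.
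\begin{itemize}
\item $\|\cdot\|$ is the norm of $L^2(\R)$, $(f_1,f_2)=\mathrm{Re}\int f_1\bar f_2$, and $\langle x\rangle=(1+x^2)^{1/2}$.
\item $\|\phi\|_\mcH^2=\|\phi_x\|^2+\|\langle x\rangle^{1/2}\phi\|^2$, and $\Sigma=\{\phi\in H^1:x\phi\in L^2\}$.
\item $R<R_0<R_1<R_2$ are fixed radii, which will eventually tend to $R$.
\item $\chi,\zeta\ge0$ are smooth, $\chi^2+\zeta^2=1$, $\chi=1$ on $[-R_0,R_0]$, and $\chi=0$ outside $(-R_1,R_1)$.
\end{itemize}

\subsection{Existence of dynamics}

If $V_0$ is real and Lipschitz, then $-\partial_x^2+V_0$ is essentially self--adjoint on $C_0^\infty(\R)$, see \cite[Section X.5]{RS}. We call a real potential \emph{admissible} if it has the form $V=V_0(x)+V_1(t,x)$ with $V_1\in L^\infty(0,T;W^{1,\infty})$. The equation
\begin{equation}\label{lin}
i\vi_t=-\vi_{xx}+V\vi
\end{equation}
then has a unitary propagator $U(t)$. The standard bounds
\begin{equation}\label{basic}
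\tfrac{d}{dt}\|\vi_x\|\le\|V_x\|_{L^\infty}\|\vi\|,\qquad
\tfrac{d}{dt}\|x\vi\|\le2\|\vi_x\|,\qquad
\tfrac{d}{dt}\|\langle x\rangle^{1/2}\vi\|^2\le2\|\vi\|\|\vi_x\|
\end{equation}
show that it acts on $\mcH$ and on $\Sigma$; compare \cite[Section 2]{DSR}. If $\tilde\vi$ solves \eqref{lin} with a second admissible potential $\tilde V$, Duhamel's formula gives
\begin{equation}\label{stab}
\|\tilde\vi(t)-\vi(t)\|\le\|\tilde\vi(0)-\vi(0)\|+\int_0^t\|(\tilde V-V)\vi\|\,ds .
\end{equation}

Adding a function of $t$ to the potential changes only the phase of a solution. We may therefore replace $|x|*|v|^2$ by
\[
\mP(v)(x)=\int(|x-y|-|y|)\,|v(y)|^2dy .
\]
This function vanishes at $0$, and $\mP(v)_x=\sgn*|v|^2$. Hence, for $\|v\|,\|w\|\le1$,
\begin{equation}\label{P}
|\mP(v)_x|\le\|v\|^2,\qquad |\mP(v)_x-\mP(w)_x|\le2\|v-w\|,\qquad \mP(v)_{xx}=2|v|^2 .
\end{equation}
The map $v\mapsto\mP(v)-\|v\|^2|x|$ is Lipschitz from bounded sets of $\mcH$ to $W^{1,\infty}$. As in \cite{DR}, it follows that for each $E\in\R$ the equation
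\begin{equation}\label{flight}
iv_t=-v_{xx}+\big(\alpha+g\mP(v)+gEx\big)v
\end{equation}
is globally well posed in $\mcH$, conserves $\|v\|$ and preserves $\Sigma$. We call its solutions \emph{flights with field $E$}. For the same reason, a charge--conserving trajectory is determined by $u_0$ and $h$.

\subsection{Moving frames and constant electric fields}

Let $\theta,p,X$ be $C^1$ functions of time and write
\begin{equation}\label{frame}
u(t,x)=e^{i\theta+ip\,y}\,w(t,y),\qquad y=x-X .
\end{equation}
Then $u$ solves \eqref{lin} if and only if
\begin{equation}\label{frameeq}
iw_t=-w_{yy}+i(\dot X-2p)w_y+\big(V(t,y+X)+\dot p\,y+\dot\theta-p\dot X+p^2\big)w .
\end{equation}
The choice $\dot X=2p$, $\dot p=-q$ removes a term $qx$ from the potential; this is the formula of Avron and Herbst \cite{AH}. It applies equally to the nonlinear equation, since the Hartree term commutes with translations. In particular, if $\alpha=qx$ and $v^E$ denotes the flight with field $E$ from a fixed initial state, then
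\begin{equation}\label{AH}
|v^E(t,x)|=|v^0(t,x+gEt^2)| .
\end{equation}

\subsection{Estimates for the evolution}

The computations in the next two lemmas are made for smooth, rapidly decreasing data and mollified $\alpha$. The conclusions pass to the limit by \eqref{basic}--\eqref{P}.

\begin{lemma}\label{smooth}
Let $M\ge\max\{1,\|\alpha'\|_{L^\infty}\}$ and $\tau=M^{-1/2}$. Let $v$ be a flight with zero field such that $\|v(0)\|\le1$ and $v(0)$ is supported in $[-R_1,R_1]$. Put $j_0=2$ if $\alpha=qx$, and $j_0=1$ otherwise. There are $C_0,C_1$, depending only on $R_1$ and $\chi$, such that:
\begin{itemize}
\item[(a)] $\|(\tau\partial_x)^j(\chi v(\tau))\|\le C_0$ for $j\le j_0$.
\item[(b)] If $\|(\tau\partial_x)^jv(0)\|\le C_0$ for $j\le j_0$, then $\|(\tau\partial_x)^jv(\tau)\|\le C_1$ for $j\le j_0$, and $\|xv(s\tau)\|\le C_1s^2$ for $s\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
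The potential $V=\alpha+g\mP(v)$ satisfies $|V_x|\le2M$. The operator $J=x+2it\partial_x$ commutes with $i\partial_t+\partial_x^2$, and
\[
J(Vv)=VJv+2itV_xv,\qquad J^2(Vv)=VJ^2v+4itV_xJv-4t^2V_{xx}v .
\]
Thus $\frac d{dt}\|Jv\|\le4Mt$. If $\alpha=qx$, then $\|V_{xx}v\|\le2M\|v\|_{L^\infty}^2$, and $\|v\|_{L^\infty}^2$ is bounded both by $\|v_x\|$ and by $\|(e^{-ix^2/4t}v)_x\|=\|Jv\|/2t$. In that case
\[
\tfrac d{dt}\|J^2v\|\le12Mt\|Jv\|,\qquad \tfrac d{dt}\|v_{xx}\|\le6M\|v_x\| .
\]
Since $M\tau^2=1$, we get $\|J^jv(\tau)\|\le C$ for $j\le j_0$, which gives (a). The last inequality and \eqref{basic} give (b).
\end{proof}

The second lemma is a version of the interaction virial identity of Planchon and Vega \cite{PV}.

\begin{lemma}\label{virial}
If $g=-M$, a flight with zero field, $v(0)\in\Sigma$ and $\|v\|\le1$ satisfies
\[
2\int|x||v(t)|^2dx\ \ge\ \big(\tfrac23M\|v\|^6-2\|\alpha'\|_{L^\infty}\big)t^2-4t\|v_x(0)\|,\qquad t\ge0 .
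\]
\end{lemma}

\begin{proof}
Let $\rho=|v|^2$ and $j=2\,\mathrm{Im}(\bar vv_x)$. Then $\rho_t=-j_x$ and $j_t=(\rho_{xx}-4|v_x|^2)_x-2V_x\rho$, with $V_x=\alpha'-M\sgn*\rho$. Put $I=\iint|x-y|\rho(x)\rho(y)\le2\int|x|\rho$. Using $4\rho|v_x|^2=j^2+\rho_x^2$ we find
\[
\dot I=2\int(\sgn*\rho)\,j,\qquad \ddot I=8\int\rho_x^2-4\int(\sgn*\rho)V_x\,\rho .
\]
Since $\int(\sgn*\rho)^2\rho=\frac13\|v\|^6$, we have $\ddot I\ge\frac43M\|v\|^6-4\|\alpha'\|_{L^\infty}$. We integrate twice, using $|\dot I(0)|\le4\|v_x(0)\|$.
\end{proof}

\subsection{The attractive ground state}

By \cite[Theorem 3.1]{CS} and scaling, there is an even positive $Q\in\mcH$ with $\|Q\|=1$ such that, for some $\omega\in\R$,
\[
HQ=0,\qquad H=-\partial_y^2+W,\qquad W=|y|*Q^2-\omega .
\]
Since $W-|y|$ is bounded, $H$ has form domain $\mcH$ and compact resolvent. As $Q>0$, we have $H\ge0$ with kernel spanned by $Q$. By comparison, $Q$, $Q'$ and $Q''$ are $O(\exp(-\frac23k|y|^{3/2}))$ for every $k<1$. The operator $Gf=Q\,(|y|*(Qf))$ is bounded and symmetric, and
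\begin{equation}\label{zero}
(H+2G)Q'=0,\qquad H(yQ)=-2Q',\qquad (Q',yQ)=-\tfrac12 .
\end{equation}
We need the following nondegeneracy property, of which we include a short proof; see \cite{BCV} for the two--dimensional analogue.

\begin{lemma}\label{nondeg}
If $f\in\mcH$ is real and $(f,Q)=0$, then $((H+2G)f,f)\ge0$, with equality only if $f\in\R Q'$.
\end{lemma}

\begin{proof}
Let $m(y)=\int_{-\infty}^yQ^2$, and let $\Gamma$ be the integral operator with the positive symmetric kernel $m(\min\{x,y\})\,(1-m(\max\{x,y\}))$. With $\xi=(f/Q)'$,
\[
\int_{-\infty}^yQf=\iint_{x<y<x'}\Big(\frac fQ(x)-\frac fQ(x')\Big)Q^2(x)Q^2(x')\,dx\,dx'=-\Gamma\xi(y).
\]
Integration by parts then gives $((H+2G)f,f)=\int Q^2\xi^2-4\int(\Gamma\xi)^2$.

Since $W'=2m-1$, the functions $Q'^2-QQ''$ and $m(1-m)$ have the same derivative, and both vanish at infinity. Hence $f=-Q'$ corresponds to $\xi_0=m(1-m)/Q^2>0$, and $\Gamma\xi_0=Q^2/2$. A direct integration gives $\Gamma(Q^2)=m(1-m)/2$. By the Cauchy--Schwarz inequality,
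\[
\int(\Gamma|\xi|)^2\le\int\Gamma\xi_0\cdot\Gamma(\xi^2/\xi_0)=\frac12\int\Gamma(Q^2)\frac{\xi^2}{\xi_0}=\frac14\int Q^2\xi^2 .
\]
This also justifies the use of Fubini's theorem above. Equality in the lemma forces $\xi\in\R\xi_0$, and then $f\in\R Q'$ because $(f,Q)=0$.
\end{proof}

\section{Controllability}

\subsection{Linear system}

Conservation of charge bounds the electric field and little else. We therefore need a control cost for \eqref{lin} that depends only on $\|V_x\|_{L^\infty}$, with the exact tunnelling exponent. In this subsection $\|\cdot\|_T$ is the norm of $L^2((0,T)\times\R)$.

\begin{theorem}\label{linear}
There are constants $F_*,\tau_*,K_*$, and a constant $C_T$ for each $T>0$, with the following property. Let $V$ be admissible with $|V_x|\le F$, and assume one of the following:
\begin{itemize}
\item[(a)] $T>0$ is arbitrary and $K=C_T\exp(\frac23R_2^{3/2}F^{1/2})$.
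\item[(b)] $F\ge F_*$, one of $\pm V_x$ is at least $F/4$ throughout $(0,T)\times[-R_2,R_2]$, $T=\tau_*F^{-1/2}$ and $K=K_*$.
\end{itemize}
Then every $L^2$ solution of \eqref{lin} satisfies
\begin{equation}\label{obs}
T^{1/2}\|\vi(0)\|\le K\|\zeta\vi\|_T .
\end{equation}
Moreover, for each $v_0\in\mcH$ there is $f\in C([0,T];\mcH)$ such that the solution of $iv_t=-v_{xx}+Vv+\zeta f$, $v(0)=v_0$, satisfies
\begin{equation}\label{cost}
v(T)=0,\qquad T^{1/2}\|f\|_T\le K\|v_0\|,\qquad \|v(t)\|\le K\|v_0\| .
\end{equation}
One has $\|f(t)\|_\mcH\le C(F,T,K)\|v_0\|_\mcH$, and $f\in C([0,T];L^2)$ depends continuously on $V$ with respect to uniform convergence.
\end{theorem}

Both cases come from one Carleman estimate, which we prove first. Fix $R_1<\rho_1<\rho_2<R_2$.

\begin{lemma}\label{carleman}
Let $V$ be admissible with $|V_x|\le F$. Let $1\le\Lambda\le N$, $\Lambda T\ge8$ and $N\Lambda\ge8F$. Suppose that a smooth function $\phi(x)$ satisfies, for $|x|\le\rho_2$,
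\[
0\le\phi\le\Phi,\qquad|\phi'|\le N/2,\qquad\phi''\ge1/4,\qquad 4\phi'^2\phi''-2\phi'V_x-\phi''''\ge\Lambda^2 .
\]
Then every solution of \eqref{lin} with $\|\vi(0)\|=1$ satisfies
\[
\Lambda^{-1/2}\le C\frac N\Lambda e^\Phi\,\mathcal E,\qquad
\mathcal E=\|\zeta\vi\|_T+T^{1/2}\big(e^{-N(\rho_1-R_1)}+e^{-\Lambda T/8}\big),
\]
where $C$ depends only on $\rho_1,\rho_2$.
\end{lemma}

\begin{proof}
Let $\mL=i\partial_t+\partial_x^2-V$. The operator $e^\phi\mL e^{-\phi}$ has symmetric part $\mL+\phi'^2$ and antisymmetric part $-2\phi'\partial_x-\phi''$. Their commutator is
\[
-4\partial_x\phi''\partial_x+4\phi'^2\phi''-2\phi'V_x-\phi'''' .
\]
Hence, for $z$ supported in $[0,T]\times(-\rho_2,\rho_2)$,
\begin{equation}\label{carl}
\|z_x\|_T^2+\Lambda^2\|z\|_T^2\le\|e^\phi\mL(e^{-\phi}z)\|_T^2 .
\end{equation}
By mollification this holds whenever $z$, $z_x$ and $\mL(e^{-\phi}z)$ belong to $L^2(\R^2)$.

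Outside $[-\rho_2,\rho_2]$ redefine $\phi$ by its values at $\pm\rho_2$. The operator $\mathcal R=(1+N^{-1}\partial_x)^{-1}$ is convolution with $Ne^{-Nx}\mathbf 1_{x>0}$, so $\|e^\phi\mathcal Re^{-\phi}\|\le2$. The function $w=\mathcal R\vi$ satisfies
\begin{gather*}
w_x=N(\vi-w),\qquad \mL w=-N^{-1}\mathcal R(V_xw),\\
\|w\|_{L^2(|x|>\rho_1)}\le\|\zeta\vi\|+e^{-N(\rho_1-R_1)} .
\end{gather*}
Take $\chi_1\in C_0^\infty(-\rho_2,\rho_2)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $[-\rho_1,\rho_1]$. For $0\le t\le T$ put
\[
\vartheta(t)=e^{-\Lambda|t-T/2|/4}-e^{-\Lambda T/8},\qquad z=e^\phi\vartheta\chi_1w .
\]
Then
\[
\mL(e^{-\phi}z)=i\vartheta'\chi_1w+\vartheta\chi_1\mL w+\vartheta(2\chi_1'w_x+\chi_1''w).
\]
We have $|\vartheta'|=\frac\Lambda4(\vartheta+e^{-\Lambda T/8})$ and $2F/N\le\Lambda/4$. After multiplication by $e^\phi$, each of the first two terms therefore has norm at most $\frac\Lambda4\|z\|_T+\Lambda e^\Phi\mathcal E$, and the third has norm at most $CNe^\Phi\mathcal E$. By \eqref{carl},
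\[
\|z_x\|_T+\Lambda\|z\|_T\le CNe^\Phi\mathcal E .
\]
For $|x|\le\rho_1$ we have $\vartheta\vi=e^{-\phi}(z+N^{-1}(z_x-\phi'z))$, and elsewhere $\zeta=1$. Thus
\[
c\Lambda^{-1/2}\le\|\vartheta\vi\|_T\le\tfrac32\|z\|_T+N^{-1}\|z_x\|_T+\|\zeta\vi\|_T,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
In case (a) we may assume that $F$ is large, by increasing $C_T$. Choose $k>1$ with $k\rho_2^{3/2}<R_2^{3/2}$, and set
\[
\phi(x)=\phi_0(F^{1/3}x),\qquad \phi_0(y)=A\jy+\tfrac23k\jy^{3/2}.
\]
Then $\xi=\phi_0'=A\xi_1+k\xi_2$, with the odd increasing functions $\xi_1=y\jy^{-1}$ and $\xi_2=y\jy^{-1/2}$. We claim that, for $A$ large,
\[
Y:=2|\xi|\,(2|\xi|\xi'-1)-\xi'''\ge1\quad\text{on }\R .
\]
Since $\xi_1'''(0)=-3$ and $\xi_2'''(0)=-3/2$, there is $y_0>0$, independent of $A\ge1$, such that $Y\ge A$ for $|y|\le y_0$. For $y_0\le|y|\le1$ we have $Y\ge cA^3-CA$. For $|y|\ge1$ we have $2|\xi_2|\xi_2'=|y|(y^2+2)\jy^{-3}\ge1$, and therefore
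\[
2|\xi|\xi'\ge k^2+A^2\jy^{-3},\qquad 2|\xi|\ge A,\qquad |\xi'''|\le CA\jy^{-3}+C .
\]
There $Y\ge A(k^2-1)-C+(A^3-CA)\jy^{-3}$, which proves the claim.

It follows that $4\phi'^2\phi''-2\phi'V_x-\phi''''\ge F^{4/3}$. On $[-\rho_2,\rho_2]$ we also have $\phi''\ge cF^{1/2}$ and $|\phi'|\le CF^{1/2}$. So Lemma \ref{carleman} applies with
\[
\Lambda=F^{2/3},\qquad N=F,\qquad \Phi=\tfrac23k\rho_2^{3/2}F^{1/2}+O(F^{1/3}).
\]
The exponential terms in $\mathcal E$ are $O(e^{-cF^{2/3}})$ and can be absorbed. This gives \eqref{obs}.

In case (b) we may assume $V_x\ge F/4$, by reflection. We take $\phi=(x-\rho_2-8)^2/8$, so that $\phi'\le-2$ on $[-\rho_2,\rho_2]$, together with $\Lambda=F^{1/2}$ and $N=8\Lambda$. The lemma gives
\[
1\le CF^{1/4}\|\zeta\vi\|_T+C\tau_*^{1/2}\big(e^{-cF^{1/2}}+e^{-\tau_*/8}\big).
\]
Choosing first $\tau_*$ and then $F_*$ large, we obtain \eqref{obs}.

The control is that of the Hilbert Uniqueness Method. By \eqref{obs}, the operator $S=\int_0^TU(t)^*\zeta^2U(t)\,dt$ satisfies $S\ge TK^{-2}$. With $f=-i\zeta U(t)S^{-1}v_0$ we get $v(T)=0$, $\|f\|_T^2=(S^{-1}v_0,v_0)$ and $\|v(t)\|\le\int_t^T\|f\|$. This is \eqref{cost}. Continuity in $V$ follows from \eqref{stab}.

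It remains to bound $S^{-1}$ on $\mcH$, a regularity property of the type studied in \cite{DL}. Let $Z_{a,p}\phi=e^{ip(x-a)}\phi(x-a)$. By \eqref{frameeq}, $Z_{a,p}^*SZ_{a,p}$ is obtained from $S$ by translating $V(t,\cdot)$ and $\zeta$ by $a+2pt$. By \eqref{stab} it differs from $S$ by at most $C(|a|+|p|)$ in norm. Consequently
\[
\|(Z_{a,p}-1)S^{-1}v_0\|\le C\|(Z_{a,p}-1)v_0\|+C(|a|+|p|)\|v_0\| .
\]
Taking $p=0$ and $a\to0$ bounds $S^{-1}$ on $H^1$. Taking $a=0$ and $p\to0$ bounds it on $L^2(\langle x\rangle^2dx)$, and interpolation bounds it on $L^2(\langle x\rangle dx)$.
\end{proof}

\subsection{Non linear system}

\begin{theorem}\label{upper}
Let $\alpha$ be real and Lipschitz.
\begin{itemize}
\item[(a)] $T^*(M)<\infty$ for every $M>0$ and $\kappa=\pm1$.
\item[(b)] If $\kappa=-1$, then $T^*(M)\le C(R)M^{-1/2}$ for all sufficiently large $M$.
\item[(c)] If $\kappa=1$ and $\alpha=0$, then $\limsup_{M\to\infty}M^{-1/2}\log T^*(M)\le\frac13R^{3/2}$.
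\item[(d)] If $\kappa=1$ and $\alpha=qx$, $q\ne0$, then $\limsup_{M\to\infty}T^*(M)\le4\sqrt{2R/|q|}$.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. From now on $F=M+\|\alpha'\|_{L^\infty}$.

We shall store part of the charge in two bumps, one on each side of $[-R_0,R_0]$, and follow only the remaining part $v$. We call $r=1-\|v\|^2$ the \emph{reserve}; an angle $\gamma$ records how it is divided between the two sides. A \emph{reduced state} is a pair $(v,\gamma)\in\mcH\times\R$ with $r>0$. A \emph{reduced trajectory} is a continuous path of reduced states, with $\gamma$ Lipschitz, such that
\begin{align}
&iv_t+v_{xx}-(\alpha+g|x|)v\in L^2(0,T;\mcH),\label{R1}\\
&iv_t=-v_{xx}+\big(\alpha+g\mP(v)+g\,x\,r\cos\gamma\big)v\qquad\text{for }|x|<R_0.\label{R2}
\end{align}
Let $\Theta$ be the infimum of the times within which every reduced state can be brought to $v=0$ along a reduced trajectory.

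\begin{lemma}\label{reduce}
$T^*(M)\le2\Theta$.
\end{lemma}

\begin{proof}
Let $\|u_0\|=1$. By \eqref{obs}, the uncontrolled solution satisfies $\zeta u(t)\ne0$ at some arbitrarily small time. So we may assume that $u_0$ does not vanish identically on $|x|>R_0$. Choose unit vectors $e_\pm\in C_0^\infty(\{\pm x>R_0\})$ such that the numbers $a_\pm^0=(u_0,e_\pm)$ are nonnegative and not both zero. Then $v_0=u_0-a_+^0e_+-a_-^0e_-$ has reserve $r_0=(a_+^0)^2+(a_-^0)^2>0$. Define $\gamma_0$ by $a_-^0=r_0^{1/2}\cos(\gamma_0/2)$ and $a_+^0=r_0^{1/2}\sin(\gamma_0/2)$.

Let $(v,\gamma)$ be a reduced trajectory from $(v_0,\gamma_0)$ to $v=0$, and put
\begin{gather*}
r_-=r\cos^2\tfrac\gamma2,\qquad r_+=r\sin^2\tfrac\gamma2,\qquad \beta_\pm=(v,e_\pm),\\
a_\pm=(\beta_\pm^2+r_\pm)^{1/2}-\beta_\pm,\qquad u=v+a_+e_++a_-e_- .
\end{gather*}
By \eqref{R1} and the positivity of $r$, the functions $\beta_\pm$ and $r_\pm^{1/2}$ belong to $H^1(0,T)$, and hence so do $a_\pm$. We have $u(0)=u_0$. The function $|u|^2-|v|^2$ vanishes on $[-R_0,R_0]$ and has integral $a_\pm^2+2a_\pm\beta_\pm=r_\pm$ over $\pm x>R_0$. Therefore
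\[
\|u(t)\|=1,\qquad \mP(u)=\mP(v)+x\,r\cos\gamma\quad\text{for }|x|<R_0 .
\]
Thus $iu_t+u_{xx}-(\alpha+g\mP(u))u$ vanishes for $|x|<R_0$. It belongs to $L^2(0,T;\mcH)$ by \eqref{R1}, because $\mP(u)-|x|$ is bounded in $W^{1,\infty}$. So it has the form $\psi h$ with $h\in L^2(0,T;\mcH)$. After a change of phase, $u$ is a charge--conserving trajectory from $u_0$ to a unit vector of $C_0^\infty(\{|x|>R_0\})$.

By the symmetry $u\mapsto\bar u(T-t)$, the target can likewise be reached from such a vector. Two such vectors are joined, in any time, by a smooth path in the unit sphere of their complex span, and any such path is a charge--conserving trajectory.
\end{proof}

For $b\ge R_2$, let $V_b[v,\gamma]$ be the continuous function that equals the potential in \eqref{R2} on $[-b,b]$ and has derivative $\alpha'+g\sgn x$ elsewhere. For $v$ in the unit ball of $L^2$ we have $|\partial_xV_b|\le F$, and $V_b-\alpha-g|x|\in W^{1,\infty}$ is a bounded Lipschitz function of $v$. Let $\sigma\in W^{1,\infty}$ be nonnegative and vanish on $[-R_0,R_0]$. Then, for Lipschitz $\gamma(t)$, the equation
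\begin{equation}\label{damped}
iv_t=-v_{xx}+V_b[v,\gamma]\,v-i\sigma(x)v
\end{equation}
has a global solution from every reduced state, and this solution is a reduced trajectory. Taking $\sigma=0$, we can reset $\gamma$ in an arbitrarily short time without changing $\|v\|$. We do so below without mention.

The next lemma uses the reserve to extract more charge.

\begin{lemma}\label{step}
Let $K$ be the constant of Theorem \ref{linear}(a) for $T=1$, and let $(v_0,\gamma)$ be a reduced state with reserve $r$.
\begin{itemize}
\item[(a)] In unit time one can reach a reserve $r'$ with
\[
1-r'\le(1-r)\Big(1-\frac{r^{1/2}}{2K}\Big)\Big(1-\frac1{2K^2}\Big).
\]
\item[(b)] If $\|v_0\|\le1/(2K)$, one can reach $v=0$ in unit time.
\item[(c)] If $M$ is large, $\gamma=0$ and $\|v_0\|\le1/(2K_*)$, one can reach $v=0$ in time $\tau_*F^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We keep $\gamma$ constant, freeze the potential and apply Schauder's theorem, in the manner of \cite{Z}. Note that $K\ge1$ by \eqref{obs}.

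(a) Let $w$ belong to the closed unit ball of $C([0,1];L^2)$, and let $V=V_{R_2}[w,\gamma]$. Let $v^{c}$ be the trajectory given by Theorem \ref{linear}, with control $f$. Let $v^d$ solve $iv_t=-v_{xx}+Vv-i\zeta^2v$, $v(0)=v_0$. Put $m=1-r$ and $\nu(t)^2=\int_0^t\|\zeta v^d\|^2$. Since $\frac d{dt}(v^d,v^c)=-(\zeta v^d,\zeta v^c+if)$, we have
\[
\|v^d\|^2=m-2\nu^2,\qquad (v^d,v^c)\le m+2Km^{1/2}\nu,\qquad\|v^c\|^2\le K^2m .
\]
Set $s=r^{1/2}/(2K)$ and $v=(1-s)v^d+sv^c$. Then, at every time,
\begin{align*}
\|v\|^2&\le m-2(1-s)^2\nu^2+4s(1-s)Km^{1/2}\nu+s^2K^2m\\
&\le m(1+3s^2K^2)=(1-r)(1+\tfrac34r)<1 .
\end{align*}
Moreover $\|U(t)v_0-v^d(t)\|\le\nu(1)$, so \eqref{obs} gives $m^{1/2}\le2K\nu(1)$. Hence
\[
\|v(1)\|^2=(1-s)^2\|v^d(1)\|^2\le m(1-s)\Big(1-\frac1{2K^2}\Big).
\]
The map $w\mapsto v$ is continuous and sends the ball to itself. Its range is bounded in $L^\infty(0,1;\mcH)\cap W^{1,\infty}(0,1;\mcH')$, and so is relatively compact, because $\mcH$ embeds compactly in $L^2$. A fixed point is the required reduced trajectory.

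(b), (c) We apply the same argument to $w\mapsto v^c$ on the ball of radius $1/2$, which is invariant by \eqref{cost}. In (c) we can use case (b) of Theorem \ref{linear}. Indeed, on $[-R_2,R_2]$,
\[
g^{-1}(V_x-\alpha')=\sgn*|w|^2+1-\|w\|^2\in[\tfrac12,1]. \qedhere
\]
\end{proof}

We call the operation $v\mapsto\chi v$ a \emph{cut}. It takes no time and increases the reserve by $\|\zeta v\|^2$. A flight is \emph{allowed} if $|E|$ does not exceed its reserve.

\begin{lemma}\label{moves}
Let $(v_0,\gamma_0)$ be a reduced state. Let $v_1$ be obtained from $v_0$ by finitely many cuts and allowed flights, starting with a cut, of total duration $T$. For every $\delta>0$ there is a reduced trajectory from $(v_0,\gamma_0)$, of duration at most $T+\delta$, that ends within distance $\delta$ of $v_1$ in $L^2$.
\end{lemma}

\begin{proof}
By induction it suffices to approximate a single operation, starting from reduced states $(v^n,\gamma^n)$ such that $v^n$ converges in $L^2$ to the state $v$ on which the operation acts.

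For a cut, define $\sigma_0\ge0$ by $e^{-\sigma_0}=\chi+\ve(1-\chi)$, and solve \eqref{damped} on $[0,t_0]$ with $\sigma=\sigma_0/t_0$. For $\phi\in C_0^\infty$, the function $e^{-t\sigma}\phi$ satisfies the same linear equation up to an error that is bounded in $L^2$ uniformly in $n$ and $t_0$. The propagator is a contraction, so
\[
\|v^n(t_0)-e^{-\sigma_0}\phi\|\le\|v^n(0)-\phi\|+C(\phi,\ve)t_0 .
\]
We take $\ve$ small, $\phi$ close to $v$, and then $t_0$ small.

For a flight $v(t)$ with potential $V$, write $E=r\cos\gamma_1$. The flight stays in $\Sigma$, because of the initial cut. Solve \eqref{damped} with $\sigma=0$ and $b=n$, letting $\gamma^n(t)=\gamma_1$ for $t\ge1/n$. By \eqref{P},
\[
\big|V_n[v^n,\gamma^n]-V\big|\le C|x|\big(\|v^n-v\|+\mathbf 1_{t<1/n}+\mathbf 1_{|x|>n}\big).
\]
Now \eqref{stab} and Gronwall's lemma give $v^n(t)\to v(t)$ in $L^2$.
\end{proof}

\begin{lemma}\label{pull}
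Let $\kappa=1$, $\alpha=qx$ with $q\in\R$, and let $M$ be large. Every reduced state with reserve at least $r>0$ can be brought to $v=0$ within time $C(Mr)^{-1/2}$.
\end{lemma}

\begin{proof}
Fix an integer $n\ge16K_*^2$ and let $t^2=2R_1n/(Mr)$. After a cut, consider the allowed flights of duration $t$ with fields $E_j=jr/n$, $j=1,\dots,n$. By \eqref{AH},
\[
\|\chi v^{E_j}(t)\|^2\le\int_{|x-2jR_1|<R_1}|v^0(t,x)|^2dx .
\]
These $n$ intervals are disjoint, so $\|\chi v^{E_j}(t)\|\le1/(4K_*)$ for some $j$. We conclude by Lemmas \ref{moves} and \ref{step}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{reduce} it suffices to estimate $\Theta$. Let $\tau=M^{-1/2}$.

(a) Each application of Lemma \ref{step}(a) multiplies $\|v\|^2$ by at most $1-1/(2K^2)$. After a number of steps that depends only on $K$, Lemma \ref{step}(b) applies.

(b) Let $m_0=(4K_*)^{-2}$. Consider the cycle made of a cut, a flight of duration $\tau$, a cut, a flight of duration $s\tau$ and a cut, both flights having zero field. Suppose that $\|v\|^2\ge m_0$ after the second cut, and let $w$ be the state just before the third. For $M$ large, Lemmas \ref{smooth} and \ref{virial} give
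\[
\tfrac13m_0^3s^2-4C_0s\le2\int|x||w|^2\le2R_1+2C_1s^2\|\zeta w\| .
\]
Fix $s\ge1$ so that the left side is at least $2R_1+1$. The third cut then removes an amount of charge that is bounded below independently of $M$ and of the state. So a bounded number of cycles leads to $\|v\|^2<m_0$. Lemmas \ref{moves} and \ref{step}(c) give $\Theta\le C\tau$.

(c) For $r\le1/2$, Lemma \ref{step}(a) gives
\[
r'\ge r+\frac{r^{1/2}}{8K}+\frac1{8K^2}\ge\Big(r^{1/2}+\frac1{16K}\Big)^2 .
\]
The reserve increases at each step, so it is at least $1/(256K)$ after $\lceil K^{1/2}\rceil$ steps. By Lemma \ref{pull},
\[
\Theta\le CK^{1/2}\le C\exp\big(\tfrac13R_2^{3/2}M^{1/2}\big),
\]
and $R_2>R$ is arbitrary.

(d) Fix $t_1>\sqrt{2R_1/|q|}$ and let $\ell=\lceil t_1/\tau\rceil$. Here a cycle is a flight of duration $\tau$ with zero field, followed by a cut. We make a cut and one cycle, set the clock to zero, and make $2\ell$ more cycles. We claim that, for $M$ large independently of the initial state, the final reserve exceeds $2M^{-9/10}$.

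Suppose not. Let $w_n$ be the state just before the cut at time $n\tau$, $1\le n\le2\ell$, and let $\nu_n=\|\zeta w_n\|^2$. Then $\sum\nu_n\le2M^{-9/10}$. By Lemma \ref{smooth}, $\|xw_n\|\le C$ and $\|(\zeta w_n)_{xx}\|\le CM$. Put
\[
X=\int x|v|^2,\qquad p=\mathrm{Im}\int\bar vv_x .
\]
Since $\int(\sgn*|v|^2)|v|^2=0$, during the flights we have $\dot X=2p$ and $\dot p=-q\|v\|^2=-q+o(1)$. At the $n$-th cut, $X$ and $p$ jump by amounts
\begin{gather*}
|\Delta_nX|\le\|xw_n\|\,\|\zeta w_n\|\le C\nu_n^{1/2},\\
|\Delta_np|\le\|\zeta w_n\|\,\|(\zeta w_n)_x\|\le CM^{1/2}\nu_n^{3/4},
\end{gather*}
where the last step is by interpolation. There are $O(M^{1/2})$ cuts, so H\"older's inequality gives
\[
\sum|\Delta_nX|\le CM^{\frac14-\frac9{20}}=o(1),\qquad \sum|\Delta_np|\le CM^{\frac58-\frac{27}{40}}=o(1).
\]
Evaluating $X$ just after the cuts, we obtain
\[
X(0)-2X(\ell\tau)+X(2\ell\tau)=-2qt_1^2+o(1).
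\]
The left side has modulus at most $4R_1<2|q|t_1^2$. This contradiction proves the claim.

Lemmas \ref{moves} and \ref{pull} now give $\Theta\le2t_1+CM^{-1/20}$. Finally, $t_1$ can be taken arbitrarily close to $\sqrt{2R/|q|}$ by choosing $R_1$ close to $R$.
\end{proof}

\section{Non controllability below the minimal time}

In this section we use only two facts about a trajectory: its charge is constant, and it solves the uncontrolled equation for $|x|<R$.

\subsection{A general obstruction}

\begin{theorem}\label{short}
For Lipschitz $\alpha$, $\kappa=\pm1$ and $M>0$,
\[
T^*(M)\ge c(R)\,(1+M+\|\alpha'\|_{L^\infty})^{-1/2}.
\]
\end{theorem}

\begin{proof}
Take a unit vector $u_0\in C_0^\infty(-R,R)$, a real $\chi_0\in C_0^\infty(-R,R)$ equal to $1$ on its support, and a target that vanishes on $[-R,R]$. Let $u$ be a charge--conserving trajectory joining them. Let $\vi$ solve \eqref{lin} with $V=\alpha+g|x|*|u|^2$ and $\vi(0)=u_0$. Since $|V_x|\le F$, \eqref{basic} gives
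\[
\Big|\frac d{dt}(u,\chi_0\vi)\Big|\le\|2\chi_0'\vi_x+\chi_0''\vi\|\le C(1+Ft).
\]
Integrating, we get $1\le C(T+FT^2)$.
\end{proof}

\subsection{Attractive interaction}

\begin{theorem}\label{lower}
Let $\kappa=1$.
\begin{itemize}
\item[(a)] If $\alpha=0$, then $\liminf_{M\to\infty}M^{-1/2}\log T^*(M)\ge\frac13R^{3/2}$.
\item[(b)] If $\alpha=qx$, $q\neq0$, then $\liminf_{M\to\infty}T^*(M)\ge4\sqrt{2R/|q|}$.
\end{itemize}
\end{theorem}

Both statements follow from the stability of $Q$ under arbitrary charge--conserving actions at a distance. The first step is to build a conserved quadratic form for the linearized equation that differs from the $L^2$ norm by a localized term.

Fix $0<k<1$ and let $\phi=\frac23k\jy^{3/2}$, so that $\phi'^2\le k^2|y|$. Let $Z$ be the space with norm $\|f\|_Z=\|e^\phi f\|_\mcH$. This norm dominates $\|e^\phi f'\|$, and $Q,Q',yQ\in Z$. On real $L^2$, let $\Pi$ be the orthogonal projection onto $Q^\perp$, and define
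\[
A_-f=Hf+(f,Q)Q,\qquad A_+f=A_-f+2\Pi G\Pi f+(f,yQ)\,yQ .
\]
Both operators are self--adjoint with compact resolvent. They are positive definite, by Lemma \ref{nondeg} and \eqref{zero}.

\begin{lemma}\label{bog}
There are symmetric operators $B_1,B_2$ on real $L^2$, bounded from $L^2$ to $Z$, such that $1+B_j\ge c>0$ and
\begin{equation}\label{inter}
(B_1z_1,A_-z_2)-(A_+z_1,B_2z_2)=((A_+-A_-)z_1,z_2)
\end{equation}
for all real $z_1,z_2\in\mcH$.
\end{lemma}

\begin{proof}
Let $W_0=W+c_0\mathbf 1_{|y|\le c_0}$, with $c_0$ so large that $W_0-\phi'^2\ge c\jy$, and let $H_0=-\partial_y^2+W_0$. Then $A_\pm=H_0+C_\pm$, with $e^\phi C_\pm$ bounded on $L^2$.

We begin with an estimate of Agmon type \cite{A}. If $s\ge0$ and $(H_0+is)f=h$, then $\tilde f=e^\phi f$ satisfies
\[
\int|\tilde f'|^2+(W_0-\phi'^2+is)|\tilde f|^2+2i\,\mathrm{Im}\big(\phi'\tilde f'\overline{\tilde f}\,\big)=\int e^\phi h\overline{\tilde f};
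\]
to justify this one first truncates $\phi$. Taking real and then imaginary parts gives $\|\tilde f\|_\mcH^2+s\|\tilde f\|^2\le C\|e^\phi h\|\|\tilde f\|$. Therefore
\begin{equation}\label{agmon}
\|(H_0+is)^{-1}h\|_Z\le C\langle s\rangle^{-1/2}\|e^\phi h\| .
\end{equation}

Consider the positive operators
\[
T_1(s)=(A_-+s^2A_+^{-1})^{-1},\qquad T_2(s)=(A_++s^2A_-^{-1})^{-1}.
\]
For real $h\in L^2$ put $f_1=T_1(s)h$, $f_2=-sA_+^{-1}f_1$ and $f=f_1+if_2$. Then
\[
(A_-f_1,f_1)+(A_+f_2,f_2)=(h,f_1),\qquad (H_0+is)f=h-C_-f_1-iC_+f_2 .
\]
The first identity gives $\|f\|\le C\|h\|$, and the second then gives $\|f\|\le C\langle s\rangle^{-1}\|h\|$. We apply $(H_0+is)^{-1}$ to the second identity and take the real part. By \eqref{agmon},
\[
\big\|T_1(s)h-H_0(H_0^2+s^2)^{-1}h\big\|_Z\le C\langle s\rangle^{-3/2}\|h\| .
\]
The same holds for $T_2$. Since $\frac2\pi\int_0^\infty H_0(H_0^2+s^2)^{-1}ds=1$ in the strong sense, the formula
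\[
1+B_j=\frac2\pi\int_0^\infty T_j(s)\,ds
\]
defines symmetric operators $B_j$ that are bounded from $L^2$ to $Z$. They are compact on $L^2$, and $((1+B_j)h,h)>0$ for $h\ne0$. Hence $1+B_j\ge c>0$.

Finally, for $z_1\in D(H)$ the function $f=A_-T_1z_1=z_1-s^2A_+^{-1}T_1z_1$ satisfies $(A_++s^2A_-^{-1})f=A_+z_1$. Thus $A_-T_1=T_2A_+$ on $D(H)$. Integrating in $s$ gives $((1+B_1)z_1,A_-z_2)=(A_+z_1,(1+B_2)z_2)$ for $z_1,z_2\in D(H)$. This is \eqref{inter}, and it extends to $\mcH$ by density.
\end{proof}

\begin{lemma}\label{persist}
There are $c,C,d_0>0$, depending only on $k$, with the following property. Let $d\ge d_0$, $\ve=e^{-\phi(d)}$ and $T\le c\ve^{-1/2}$. Suppose that $u\in C([0,T];\mcH)$ satisfies $u(0)=Q$, $\|u(t)\|=1$ for all $t$, and
\[
iu_t=-u_{xx}+(|x|*|u|^2)u\qquad\text{for }|x|<d+3 .
\]
Then for each $t\le T$ there is $X\in[-1,1]$ with $\big\||u(t)|-Q(\cdot-X)\big\|\le C\ve^{1/2}$.
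\end{lemma}

\begin{proof}
\emph{Modulation.} Let $\chi_d$ be an even cutoff with values in $[0,1]$, equal to $1$ on $[-d,d]$ and supported in $[-d-1,d+1]$, with derivatives bounded uniformly in $d$. Define $w$ by \eqref{frame} and write
\[
w=Q+\eta,\qquad \eta=\eta_1+i\eta_2,\qquad z_j=\chi_d\eta_j,\qquad n=\|\eta\| .
\]
We choose $\theta,X,p$, vanishing at $t=0$, so that
\begin{equation}\label{orth}
(z_2,Q)=(z_1,yQ)=(z_2,Q')=0 .
\end{equation}
These expressions are $C^1$ in $(t,\theta,X,p)$ for $|X|<2$, since they involve $u$ only where the equation holds. Their Jacobian with respect to $(\theta,X,p)$ is $\mathrm{diag}(-1,-\frac12,\frac12)+O(n+\ve+|p|)$. So the parameters exist and are $C^1$ as long as $n$ and $|p|$ stay small and $|X|\le1$. We work on such a time interval.

The constraint $\|w\|=1$ reads $2(\eta_1,Q)=-n^2$. Therefore
\begin{equation}\label{mass}
-2(z_1,Q)=n^2+O(\ve n).
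\end{equation}
By \eqref{frameeq}, on the support of $\chi_d$ we have $w_t=-iHw+bw_y-iDw$, where
\[
b=\dot X-2p,\qquad D=a(t)+\dot p\,y+2|y|*(Q\eta_1)+\mP(\eta),
\]
and $a(t)$ is real. Hence
\begin{equation}\label{sys}
\begin{aligned}
\dot z_1&=\chi_dH\eta_2+b\chi_d(Q'+\eta_1')+Dz_2,\\
\dot z_2&=-\chi_dH\eta_1+b\chi_d\eta_2'-D(\chi_dQ+z_1).
\end{aligned}
\end{equation}
We write $O_*(\delta)$ for a distribution whose pairing with any $f\in Z$ is bounded by $C\delta\|f\|_Z$. Integration by parts gives $\chi_d\eta_j'=O_*(n)$ and $\chi_dH\eta_j=Hz_j+O_*(\ve n)$. With $\lambda=|a|+|b|+|\dot p|$ we have $|D|\le C(n+\lambda)\jy$, and also $|\mP(\eta)|\le n^2|y|$. Thus
\begin{align*}
\dot z_1&=Hz_2+bQ'+O_*\big((n+\ve)(n+\lambda)\big),\\
\dot z_2&=-(H+2G)z_1-aQ-\dot p\,yQ+O_*\big((n+\ve)(n+\lambda)\big).
\end{align*}
Pair the first equation with $yQ$, and the second with $Q'$ and with $Q$. By \eqref{zero} and \eqref{orth} we obtain first $\lambda\le Cn$, and then
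\begin{equation}\label{mod}
|b|+|\dot p|+|a+2(Gz_1,Q)|\le C\delta,\qquad \delta:=n(n+\ve).
\end{equation}
Together with \eqref{orth} and \eqref{mass}, this gives
\[
\|DQ-(A_+-A_-)z_1\|\le C\delta,\qquad \dot z_1=A_-z_2+O_*(\delta),\qquad \dot z_2=-A_+z_1+O_*(\delta).
\]

\emph{An almost conserved quantity.} Define
\[
\mN=-2(z_1,Q)+(B_1z_1,z_1)+(B_2z_2,z_2).
\]
This is a $C^1$ function of time, since the $z_j$ are continuous with values in $\mcH$ and $C^1$ with values in $\mcH'$. Pair the first equation of \eqref{sys} with $Q$. We have $HQ=0$, and $(\chi_dQ',Q)=0$ by parity, so
\[
\frac d{dt}(z_1,Q)=(DQ,z_2)+O(\ve n+|b|n)=((A_+-A_-)z_1,z_2)+O(\ve n+\delta n).
\]
Since $\|B_jz_j\|_Z\le Cn$, the other two terms of $\mN$ have derivative
\[
2(B_1z_1,A_-z_2)-2(A_+z_1,B_2z_2)+O(\delta n).
\]
The quadratic terms cancel by \eqref{inter}, and we are left with
\begin{equation}\label{dN}
|\dot\mN|\le C(n^3+\ve n).
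\end{equation}
On the other hand, by \eqref{mass},
\[
\mN=\big(n^2-\|\chi_d\eta\|^2\big)+\sum_{j=1,2}((1+B_j)z_j,z_j)+O(\ve n).
\]
So for a suitable constant $C'$ the function $Y=(\mN+C'\ve^2)^{1/2}$ is comparable to $n+\ve$.

\emph{Conclusion.} By \eqref{dN}, $\dot Y\le C(Y^2+\ve)$, and $Y(0)\le C\ve$. As long as $Y\le\ve^{1/2}$ and $|X|\le1$, this inequality and \eqref{mod} give
\[
Y\le C\ve(1+t),\qquad |p|\le C\ve^2(1+t)^3,\qquad |X|\le C\ve^2(1+t)^4 .
\]
If $c$ is small and $d_0$ is large, then for $t\le c\ve^{-1/2}$ these bounds give $Y\le\frac12\ve^{1/2}$, $|p|\le\ve^{1/2}$ and $|X|\le\frac12$. By continuity they hold on all of $[0,T]$. Since $\||w|-Q\|\le n\le CY$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $Q_M(x)=M^{1/6}Q(M^{1/3}x)$. The substitution
\[
u(t,x)=M^{1/6}\tilde u(M^{2/3}t,M^{1/3}x)
\]
preserves the $L^2$ norm and reduces the coupling constant from $M$ to $1$.

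(a) Take $u_0=Q_M$ and apply Lemma \ref{persist} with $d+3=RM^{1/3}$. For large $M$, every charge--conserving trajectory keeps at least half of its charge in $[-R,R]$ up to the time $cM^{-2/3}e^{\phi(d)/2}$. Until then, no target vanishing on that interval can be reached. Since $\phi(d)/2\sim\frac k3R^{3/2}M^{1/2}$ and $k<1$ is arbitrary, this proves (a).

(b) By reflection we may assume $q>0$. Fix $0<\delta<R/2$ and set
\[
t_1=\sqrt{(2R-4\delta)/q},\qquad X_0(t)=R-2\delta-q(t-t_1)^2 .
\]
Then $\ddot X_0=-2q$, and $|X_0|\le R-2\delta$ on $[0,2t_1]$. Take
\[
u_0(x)=e^{i\dot X_0(0)x/2}Q_M(x-X_0(0)),\qquad u_T(x)=\overline{u_0(x-\delta)},
\]
and suppose that a charge--conserving trajectory joins these states in a time $T\le4t_1$.

Pass to the frame \eqref{frame} with $X=X_0$, $p=\dot X_0/2$ and a suitable $\theta$. The external field disappears, the initial state becomes $Q_M$, and there is no control in $|y|<\delta$ for $t\le T/2$. For large $M$, Lemma \ref{persist} applies with $d+3=\delta M^{1/3}$. It shows that, as $M\to\infty$, all but $o(1)$ of the charge of $u(T/2)$ lies within $\delta/3$ of $X_0(T/2)$.

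The same argument applies to $\bar u(T-t)$ and the path $X_0+\delta$. It shows that all but $o(1)$ of the charge of $u(T/2)$ lies within $\delta/3$ of $X_0(T/2)+\delta$. For large $M$ the two conclusions are incompatible, uniformly in $T\le4t_1$. Hence $T^*(M)\ge4t_1$ for large $M$, and we let $\delta\to0$.
\end{proof}

\end{document}
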